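# Variance Reduction with Several Shuffles: Tight Rates without Full Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medyakov et al. showed that shuffling lets variance-reduced methods avoid periodic full gradients while storing $O(1)$ vectors. For non-convex sums of $n$ functions, their complexity is $O(nL\Delta/\varepsilon^2)$, the same as gradient descent. We improve this rate and determine how it depends on the number $r$ of times a sample is visited in an epoch. With $r$ independent permutations per epoch, our version of SARAH makes $O(r(n+n^{\alpha_r}L\Delta/\varepsilon^2))$ visits, where $\alpha_r=2^r/(2^{r+1}-1)$. It also stores $O(1)$ vectors and needs no periodic full gradients. Two permutations give $n^{4/7}$, three give $n^{8/15}$, and $\lceil\log_2\log_2 n\rceil$ permutations give the optimal $O(n+\sqrt nL\Delta/\varepsilon^2)$ oracle calls. For every fixed $r$, we prove that the exponent $\alpha_r$ is optimal among randomized methods, even those with unlimited memory and an adaptively chosen order.

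## 1 INTRODUCTION

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$
where $f_i$ is the loss on the $i$-th sample. When $n$ is large, both computing $\nabla f$ and storing a gradient for every sample are expensive.

**Variance reduction technique.** SARAH (Nguyen et al., 2017) maintains the estimator
$$v^t=v^{t-1}+\nabla f_{i_t}(x^t)-\nabla f_{i_t}(x^{t-1})$$
and periodically resets it to the full gradient. With independent indices, its errors form a martingale. This is the basis of the $O(n+\sqrt nL\Delta/\varepsilon^2)$ complexity of SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021a).

**Shuffling heuristic.** A shuffled epoch visits all samples equally often, so a running average of their gradients can replace the reset. However, a sample that has been used cannot be used again before the next epoch, which biases the recursion. We study the family of schemes that keep the balance but allow repetitions.

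**Definition 1.** In a *visit* to $i$, a method submits at most $B$ points simultaneously and receives the values and gradients of $f_i$ at them. An *$r$-fold shuffling method* works in epochs, each of which visits every index exactly $r$ times. The order may be fixed, random or adaptive.

The usual shuffling SVRG and SARAH steps have $r=1$ and $B=2$. Larger $r$ arises when $r$ reshuffled data loaders run side by side, or when $r$ copies of the dataset are shuffled together. We charge $rn$ visits per epoch, whether or not the method evaluates anything at them. Throughout,
$$\alpha_r=\frac{2^r}{2^{r+1}-1}.$$

## 2 BRIEF LITERATURE REVIEW

**No full gradient methods.** ZeroSARAH (Li et al., 2021b) attains the $\sqrt n$ rate with a table of $n$ gradients. AVRG (Ying et al., 2020) and the method of Beznosikov and Takáč (2021) replace such a table by an average over an epoch. The closest work is that of Medyakov et al. (2025). Using the same average, they obtain $O(nL\Delta/\varepsilon^2)$ for non-convex problems and $O(n\frac L\mu\log\frac1\varepsilon)$ under strong convexity, for every order. They give a lower bound $\Omega(L\Delta/\varepsilon^2)$ and leave the gap open.

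**Shuffling methods.** Malinovsky et al. (2023) obtain the same non-convex rate for shuffled SVRG with full gradients. Nguyen, Tran and Nguyen (2025) obtain it for SARAH with position-dependent weights, and ask whether shuffling can reach the rates of independent sampling.

**Lower bounds.** With unrestricted access to the components, Peng, Tang and Jia (2026) show that the rate of PAGE is optimal under individual smoothness. That result does not quantify the cost of a limit on visits. Our proof uses the chain and random rotation framework of Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). The idea of identifying the samples an algorithm has used comes from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Subsampling is a known defense in that area (Blanc, 2023).

**Table 1: Non-convex complexity, with $K=L\Delta/\varepsilon^2$.**

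| Algorithm | Sampling | No full grad.? | Vectors stored | Visits |
|---|---|---|---|---|
| PAGE | independent | ✗ | $O(1)$ | $n+\sqrt nK$ |
| ZeroSARAH | independent | ✓ | $O(n)$ | $n+\sqrt nK$ |
| Malinovsky et al. | one permutation | ✗ | $O(1)$ | $nK$ |
| Medyakov et al. | one permutation | ✓ | $O(1)$ | $nK$ |
| **Theorem 1** | two permutations | ✓ | $O(1)$ | $n+n^{4/7}K$ |
| **Theorem 1** | $r$ permutations | ✓ | $O(1)$ | $r(n+n^{\alpha_r}K)$ |
| **Theorem 3** | any $r$-fold scheme | either | any | $\Omega_r(n^{\alpha_r}K)$ |

A check mark allows one pass at the initial point. The algorithms of Medyakov et al. also make this pass, since their iterate does not move in the first epoch.

## 3 CONTRIBUTIONS

- **A sampler for several permutations.** We accept repeated visits with doubly exponentially decreasing probabilities. Each additional permutation then roughly halves the distance between the exponent and $1/2$.
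- **Full gradient approximation.** We correct the running average so that it follows the iterate. No reference point or gradient table is needed.
- **Convergence results.** We replace the factor $n$ in the non-convex and strongly convex bounds of Medyakov et al. by $rn^{\alpha_r}$ visits and $n^{\alpha_r}$ oracle calls. The assumptions on the functions are no stronger than theirs. Our guarantees are in expectation and require fresh random permutations.
- **Lower bounds.** We prove that $\alpha_r$ is the optimal non-convex exponent for every fixed $r$.

## 4 ASSUMPTIONS

**Assumption 1.** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.**

(a) *Non-convex case:* $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$.

(b) *Polyak–Łojasiewicz case:* in addition, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

Every $\mu$-strongly convex $f$ satisfies the inequality in (b).

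## 5 ALGORITHMS AND CONVERGENCE ANALYSIS

Let $n\ge2$. Fix an integer $1\le T\le n^{1-\alpha_r}$ and set
$$A=n^{1/(2^{r+1}-1)},\qquad p_j=\frac{A^{-2^j}}{T}\quad(0\le j<r).$$
Then
$$T\le A^{2^r-1},\qquad T^2A\le n.\tag{2}$$

### 5.1 Sampling from several permutations

An epoch has $T$ rounds, and each round reads one block from each permutation $\pi_0,\dots,\pi_{r-1}$. Only some visits are *accepted* into the SARAH recursion. The *level* of a sample is its number of acceptances so far in the epoch.

We arrange that a sample of level $j<r$ is accepted in the next round with probability exactly $p_j$, given all earlier acceptances. Inverse probability weighting (Horvitz and Thompson, 1952) then removes all bias except that of the samples at level $r$.

The expected fraction of samples reaching level $j$ is at most $A^{1-2^j}/j!$. Over an epoch with steps of length $\eta$, the accumulated variance is therefore $O(L^2\eta^2T^2A/n)$ and the bias is $O(L\eta TA^{1-2^r})$. Conditions (2) keep both errors at the scale $L\eta$ of a single step.

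### 5.2 Full gradient approximation

Let $b_j(i)$ be the block of $\pi_j$ that contains $i$, and write $\delta_i^t=\nabla f_i(x^t)-\nabla f_i(x^{t-1})$. The running average along $\pi_0$ satisfies
$$\frac1n\sum_i\nabla f_i(x^{b_0(i)})=\nabla f(x^T)-\sum_{t=1}^T\frac1n\sum_{i:\,b_0(i)<t}\delta_i^t.\tag{3}$$
Medyakov et al. treat the last term as an error, which limits an epoch to the length of about one gradient step. We estimate it from the accepted visits.

Every sample of positive level at the start of round $t$ has $b_0(i)<t$. A sample of level zero has $b_0(i)\ge t$ with conditional probability
$$\rho_t=\frac{1-(t-1)/T}{(1-p_0)^{t-1}}.$$
We therefore add the SARAH increment to the running average, with its level-zero part multiplied by $1-\rho_t$.

### 5.3 SARAH without full gradients

**Algorithm 1: Multi-Shuffle SARAH**

**Input:** initial point $x^0$, number of rounds $T$, stepsize budget $\Gamma>0$.

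Accumulate $v^0=\nabla f(x^0)$ in an initial epoch. Then repeat the following epoch, stopping after the first one at whose end the sum of all stepsizes is at least $\Gamma$.

1. Draw independent uniform permutations $\pi_0,\dots,\pi_{r-1}$. Independently cut each into $T$ consecutive blocks with $\mathrm{Multinomial}(n;\frac1T,\dots,\frac1T)$ lengths. Set $\tilde v=0$ and $\ell_i=\lambda_i=0$ for all $i$.
2. For $t=1,\dots,T$:
   - Let $I_j^t=\{i:\ell_i=j\}$ and
   $$M_t=1+\frac T{n^2}\sum_{j<r}\frac{|I_j^t|}{p_j}+\frac{T^2|I_r^t|^2}{n^2},\qquad\gamma_t=\frac1{5LM_t}.$$
   - Set $x^t=x^{t-1}-\gamma_tv^{t-1}$.
   - For each $j$, visit the indices in block $t$ of $\pi_j$. Accept each such $i$ that belongs to $I_j^t$ with probability $Tp_j(1-p_j)^{t-\lambda_i-1}$.
   - With $g_j^t=\frac1{np_j}\sum_{i\text{ accepted from }\pi_j}\delta_i^t$, set
   $$v^t=v^{t-1}+\sum_{j<r}g_j^t,\qquad \tilde v\leftarrow\tilde v+\frac1n\sum_{i:\,b_0(i)=t}\nabla f_i(x^t)+\sum_{j<r}g_j^t-\rho_tg_0^t.$$
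   - For each accepted $i$, set $\ell_i\leftarrow\ell_i+1$ and $\lambda_i\leftarrow t$.
3. Start the next epoch from $(x^0,v^0)\leftarrow(x^T,\tilde v)$.

Each visit evaluates at most two gradients. The sums are accumulated in $O(1)$ vectors, and the counters $\ell_i,\lambda_i$ take the same order of space as a permutation. The analysis also applies when $r$ labelled copies of the data are shuffled together and cut into $T$ multinomial blocks, because the labels $b_j(i)$ have the same law.

#### 5.3.1 Non-convex setting

We first analyze one epoch, conditionally on everything before it. Let $\mathcal F_t$ be generated by the acceptances in rounds $1,\dots,t$. Rejected visits do not move the iterate within the epoch, so $x^t$, $\delta_i^t$, $I_j^t$ and $M_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1.** Given $\mathcal F_{t-1}$, the block labels and acceptance decisions of different samples are independent. Each $i\in I_j^t$ with $j<r$ is accepted in round $t$ with conditional probability $p_j$. Each $i\in I_0^t$ has $b_0(i)\ge t$ with conditional probability $\rho_t$. Moreover, $\mathbb EM_t\le6$, and an epoch uses at most $5n$ gradients in expectation.

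The next lemma controls both estimators. Put
$$e^t=v^t-\nabla f(x^t),\qquad e^+=\tilde v-\nabla f(x^T),\qquad \mathcal E=L^2\sum_{t=1}^T\mathbb E\big[M_t\|x^t-x^{t-1}\|^2\big],$$
where $\tilde v$ is taken at the end of the epoch.

**Lemma 2.** Under Assumption 1,
$$\sum_{t=0}^{T-1}\mathbb E\|e^t\|^2\le3T\|e^0\|^2+3\mathcal E,\qquad T\,\mathbb E\|e^+\|^2\le3\mathcal E.$$

The second bound does not involve $e^0$, so the corrected average acts as a reset. This gives the main result.

**Theorem 1.** Let Assumptions 1 and 2(a) hold. Run Algorithm 1 with $T=\lfloor n^{1-\alpha_r}\rfloor$ and $\Gamma=2\Delta/\varepsilon^2$. Choose $\hat x$ among the points $x^{t-1}$ of all epochs with probabilities proportional to $\gamma_t$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, and the expected number of epochs is at most
$$7+120\,n^{\alpha_r-1}\frac{L\Delta}{\varepsilon^2}.$$
In expectation, the method makes $O(n+n^{\alpha_r}L\Delta/\varepsilon^2)$ oracle calls and $O(r(n+n^{\alpha_r}L\Delta/\varepsilon^2))$ visits, with absolute constants.

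The output can be selected online by reservoir sampling. Since $n^{\alpha_r}=\sqrt{nA}$, and $A\le2$ when $r\ge\log_2\log_2n$, we obtain the following.

**Corollary 1.** For $n\ge4$ and $r=\lceil\log_2\log_2n\rceil$, Algorithm 1 makes $O(n+\sqrt nL\Delta/\varepsilon^2)$ oracle calls in expectation. The bound on visits is larger by a factor $O(\log\log n)$.

#### 5.3.2 Strongly convex setting

As in Medyakov et al., only the Polyak–Łojasiewicz inequality is used.

**Theorem 2.** Let Assumptions 1 and 2(b) hold, and let $\varepsilon\le\Delta/2$. Run Algorithm 1 with $T=\lfloor\min\{n^{1-\alpha_r},L/\mu\}\rfloor$ and $\Gamma=\mu^{-1}\log(\Delta/\varepsilon)$. Its last iterate $\hat x$ satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$. The expected number of oracle calls is
$$O\Big(\Big(n+n^{\alpha_r}\frac L\mu\Big)\log\frac\Delta\varepsilon\Big),$$
and the bound on visits is $r$ times larger.

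The proofs for this section are in Appendix B.

## 6 LOWER BOUNDS

We now show that the exponents $\alpha_r$ are forced by the limit on visits.

**Theorem 3.** There is an absolute constant $C_0$ such that, for all integers $n,r,B\ge1$ and all $L,\Delta,\varepsilon>0$, the following holds in sufficiently large dimension. Suppose a randomized $r$-fold shuffling method, started at $x^0=0$, guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every problem satisfying Assumptions 1 and 2(a). Then on some such problem the expected number of epochs it starts is at least
$$\frac12\Big\lfloor e^{-C_0r^2}\,n^{\alpha_r-1}\frac{L\Delta}{\varepsilon^2}\Big\rfloor.$$

For fixed $r$, whenever this quantity is positive, Theorems 1 and 3 show that the optimal number of visits is
$$\Theta\big(n^{\alpha_r}L\Delta/\varepsilon^2\big).$$
In particular, $r+1$ visits per epoch are polynomially better than $r$.

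The number of permutations in Corollary 1 is also asymptotically necessary. Since $\alpha_r-\frac12\ge2^{-r-2}$, a leading term of $\sqrt n(\log n)^{O(1)}L\Delta/\varepsilon^2$ visits requires $2^{-r-2}\log n\le C_0r^2+O(\log\log n)$. This forces $r\ge(1-o(1))\log_2\log_2n$.

The hard function is a chain of stages with $r$ levels each. At each level, the gradient can become small only if the iterate records a large set of samples that have been used. Only recorded samples reveal anything about the next level. Finishing a stage therefore takes $r+1$ visits to some sample, which cannot fit in one epoch. The proof is in Appendix C.

## 7 CONCLUSION

Several permutations and a corrected running average reduce the complexity of variance reduction without full gradients to $n^{\alpha_r}L\Delta/\varepsilon^2$, and this exponent is optimal for every fixed $r$. It remains open whether the factor $e^{-C_0r^2}$ in the lower bound and the factor $\log\log n$ in Corollary 1 can be removed. We do not claim that Theorem 2 is optimal, and it does not exploit convexity of the components.

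## A GENERAL INEQUALITIES

If $f$ is $L$-smooth and $x^+=x-\gamma v$, the quadratic upper bound and polarization give (see Li et al., 2021a)
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|v-\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2.\tag{Desc}$$

Let $0<\beta\le1$, and let $\Pi$ be the projection onto the ball of radius $\beta$ about the origin. For vectors $v,\varphi\ge0$, with inequalities between vectors read coordinatewise,
$$\beta v\ge\Pi(v+\beta\varphi)+\beta e\ \text{ and }\ \|\varphi\|>\|e\|\quad\Longrightarrow\quad\|v\|\ge1-\|e\|.\tag{Amp}$$
Indeed, if $\|v+\beta\varphi\|\le\beta$, the hypothesis gives $0\le\varphi\le-e$, which is impossible. Hence $\Pi(v+\beta\varphi)$ is a nonnegative vector of norm $\beta$ bounded above by $\beta(v-e)$, and the claim follows.

## B MULTI-SHUFFLE SARAH

### B.1 Non-convex setting

**Proof of Lemma 1.** A given labelling $b_j:[n]\to[T]$ with block sizes $n_1,\dots,n_T$ has probability
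$$\frac{n!\,T^{-n}}{\prod_tn_t!}\cdot\frac{\prod_tn_t!}{n!}=T^{-n}.$$
So all labels $b_j(i)$ are independent and uniform. Attach an independent uniform coin to each pair $(i,j)$. The acceptance history of $i$ depends only on its own labels and coins. Conditioning on $\mathcal F_{t-1}$ thus preserves independence across samples.

A history in which $i$ reaches level $j$ at round $\lambda$ involves only its labels and coins with index below $j$. Given this history, the next acceptance occurs at round $t>\lambda$ with probability $p_j(1-p_j)^{t-\lambda-1}$. It has not occurred before round $t$ with probability $(1-p_j)^{t-\lambda-1}$. The ratio is $p_j$.

The event $b_0(i)\ge t$ has probability $1-(t-1)/T$. It implies $i\in I_0^t$, which has probability $(1-p_0)^{t-1}$. The ratio is $\rho_t$.

A union bound over the acceptance rounds gives
$$\mathbb P(i\text{ reaches level }j)\le\binom Tj\prod_{k<j}p_k\le\frac{A^{1-2^j}}{j!}.$$
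For $j=r$ this is at most $1/T$ by (2), so independence gives $\mathbb E|I_r^t|^2\le n^2/T^2+n/T$. Therefore
$$\mathbb EM_t\le1+\frac{T^2A}n\sum_{j<r}\frac1{j!}+1+\frac Tn\le6.$$
The expected number of acceptances is at most $n\sum_{j\ge1}1/j!\le2n$. Each costs two gradients, and the running average costs $n$ more. ∎

**Proof of Lemma 2.** Let $D_j^t=\frac1n\sum_{i\in I_j^t}\delta_i^t$ and
$$\zeta^t=\frac1n\sum_{i\in I_0^t}\big(\mathbb 1\{b_0(i)\ge t\}-\rho_t\big)\delta_i^t.$$
Then $\frac1n\sum_{b_0(i)<t}\delta_i^t=(1-\rho_t)D_0^t+\sum_{j=1}^rD_j^t-\zeta^t$. The updates and (3) give
$$e^k=e^0+\sum_{t\le k}\sum_{j<r}(g_j^t-D_j^t)-\sum_{t\le k}D_r^t,$$
$$e^+=\sum_{t\le T}\Big[(1-\rho_t)(g_0^t-D_0^t)+\sum_{1\le j<r}(g_j^t-D_j^t)\Big]-\sum_{t\le T}D_r^t+\sum_{t\le T}\zeta^t.$$

Put $h_t=L^2\|x^t-x^{t-1}\|^2$, so that $\|\delta_i^t\|^2\le h_t$. By Lemma 1, the sums involving $g_j^t-D_j^t$ are martingales. By conditional independence and $0\le\rho_t\le1$, each has second moment at most
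$$\sum_t\mathbb E\Big[\frac{h_t}{n^2}\sum_{j<r}\frac{|I_j^t|}{p_j}\Big].$$
Lemma 1 also gives $\mathbb E[\|\zeta^t\|^2\mid\mathcal F_{t-1}]\le h_t/n$. By Cauchy–Schwarz and $T^2\le n$,
$$\mathbb E\Big\|\sum_{t\le k}D_r^t\Big\|^2\le T\sum_t\mathbb E\frac{|I_r^t|^2h_t}{n^2},\qquad\mathbb E\Big\|\sum_t\zeta^t\Big\|^2\le\frac1T\sum_t\mathbb Eh_t.$$
These three bounds add up to $\mathcal E/T$. Both claims now follow from $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$. ∎

**Proof of Theorem 1.** Since $M_t\ge1$, (Desc) gives
$$f(x^t)\le f(x^{t-1})-\frac{\gamma_t}2\|\nabla f(x^{t-1})\|^2+\frac{\|e^{t-1}\|^2}{10L}-2LM_t\|x^t-x^{t-1}\|^2.\tag{4}$$
Let $\mathcal L=f(x^0)-f^*+\frac{3T}{8L}\|e^0\|^2$ at the start of an epoch, and let $\mathcal L^+$ be its value at the start of the next. Sum (4) over $t$ and apply Lemma 2. Since $\frac3{10}\le\frac38$ and $\frac3{10}+\frac98\le2$,
$$\mathbb E\Big[\mathcal L^++\frac12\sum_{t=1}^T\gamma_t\|\nabla f(x^{t-1})\|^2\Big]\le\mathcal L.$$
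After the initial epoch, $\mathcal L\le\Delta$. Thus the expected sum of $\gamma_t\|\nabla f(x^{t-1})\|^2$ is at most $2\Delta$, even over an infinite run. The output weights sum to at least $\Gamma$, so $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/\Gamma=\varepsilon^2$.

The stepsizes depend only on the sampler, so their epoch totals are i.i.d. Each total is at most $T/(5L)$. By Lemma 1 and Jensen's inequality, its mean is at least $T/(30L)$. For the number $S$ of epochs after the initial one, Wald's identity gives $\frac T{30L}\mathbb ES\le\Gamma+\frac T{5L}$, that is,
$$\mathbb ES\le6+30L\Gamma/T.\tag{5}$$
Now use $T\ge n^{1-\alpha_r}/2$. A second application of Wald's identity bounds the expected number of oracle calls by $n+5n\,\mathbb ES$. ∎

### B.2 Strongly convex setting

**Proof of Theorem 2.** Within an epoch, let $\theta_t=\prod_{k\le t}(1-\mu\gamma_k)^{-1}$. Since $\mu\gamma_k\le1/(5T)$, we have $1\le\theta_t\le5/4$. Apply Assumption 2(b) in (4), multiply by $\theta_t$ and sum:
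$$\theta_T(f(x^T)-f^*)\le f(x^0)-f^*+\frac1{8L}\sum_{t<T}\|e^t\|^2-2L\sum_tM_t\|x^t-x^{t-1}\|^2.$$
By Lemma 2,
$$\mathbb E[\theta_T\mathcal L^+]\le\mathcal L+\Big(\frac38+\frac{45}{32}-2\Big)\frac{\mathcal E}L\le\mathcal L.$$
Hence $\mathcal L$, multiplied by the factors $\theta_T$ of all completed epochs, is a nonnegative supermartingale. At termination the product of these factors is at least $e^{\mu\Gamma}=\Delta/\varepsilon$. Optional stopping gives the accuracy, and (5) gives the cost. ∎

## C LOWER BOUNDS

The notation here is independent of Appendix B. The letter $C$ denotes absolute constants. The letter $D$ denotes finite constants that may depend on $n$, $r$ and the number $N$ of stages.

### C.1 Construction

Assume for now that $n$ is a power of four. Let $P$ be the largest power of two not exceeding $n^{\alpha_r}$, and set
$$\beta=P/n,\qquad m_0=n,\qquad m_j=m_{j-1}^2/P^2,\qquad\kappa_j=100^{-j},\qquad\omega=10^{-4r}.$$
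We have $m_j=P^2(n/P^2)^{2^j}$ and $\sqrt n\le P\le n^{\alpha_r}$. Hence the $m_j$ are powers of two with
$$P\le m_r\le\dots\le m_1=\beta^{-2}\le n,\qquad\frac{m_{j-1}}{nm_j}=\frac\beta{\sqrt{m_j}}.\tag{6}$$
The requirement $m_r\ge P$ is what determines $\alpha_r$.

Let $\mathcal G_j$ be the partition of $[n]$ into $m_j$ equal intervals, called groups. These partitions are nested, and every group has size at most $1/\beta$. Let $\mathcal U_j$ consist of the sets $U\subset[n]$ that meet each group of $\mathcal G_j$ at most once and have $|U|\ge\kappa_jm_j$.

**The space.** Each of the $N$ stages has blocks $z_1,Y_1,X_1,\dots,z_r,Y_r,X_r,s$. Here $Y_j\in\mathbb R^n$, $X_j\in\mathbb R^{\mathcal U_j}$ and $s\in\mathbb R$. The block $z_j=\sum_ic_{j,i}q_i$ lies in its own $n$-dimensional space, whose basis satisfies
$$\langle q_i,q_k\rangle=\begin{cases}2,&i=k,\\1,&i\ne k\text{ in the same group of }\mathcal G_j,\\0,&\text{otherwise.}\end{cases}$$
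In particular, $\|c_j\|\le\|z_j\|$. A subscript $G$ denotes restriction to a group.

Give the blocks of each stage, in the listed order, the weights $\omega,\omega^2,\dots,\omega^{3r},1$. Let $\mathcal H$ be the direct sum of all blocks, with $\|x\|^2=\sum_b\omega_b\|x_b\|^2$, where $\omega_b$ is the weight of block $b$. Norms and inner products within a single block remain unweighted. Thus block $b$ of a gradient in $\mathcal H$ is the partial gradient divided by $\omega_b$.

The vectors $q_i$ and the coordinate vectors of the other blocks form a basis of $\mathcal H$. We call them *generators*, and let $\mathcal K$ be the cone of their nonnegative combinations.

**The common part.** Let $H(v)=\max_{\|y\|\le\beta}\{\langle y,v\rangle-\frac12\|y\|^2\}$. Then $\nabla H=\Pi$ and $0\le H(v)\le\beta\|v\|$. Let $\psi(0)=0$ and $\psi'(t)=2\min\{t_+,3\}$. For $U\in\mathcal U_j$, define
$$\Phi_j(Y)_U=\frac{\prod_{i\in U}(\sqrt{m_j}\,Y_i)}{\prod_{G\in\mathcal G_j}\sqrt{1+m_j\|Y_G\|^2}}.$$
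Set
$$g=\sum_{\text{stages}}\Big[\beta\psi(s)+\sum_{j=1}^r\Big(\frac{\omega^{3j-1}}{m_j}\sum_{G\in\mathcal G_j}H\big(\sqrt{m_j}(Y_{j,G}+c_{j,G})\big)+\omega^{3j}H\big(X_j+\beta\Phi_j(Y_j)\big)\Big)\Big].$$

**The individual parts.** Let $\sigma(0)=0$ and $\sigma'(t)=\min\{1,(7-|t|)_+\}$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. In the first stage put $w_{0,i}=1$. In later stages put $w_{0,i}=\chi(s^-)$, where $s^-$ is the scalar block of the previous stage. For $j\ge1$, put
$$w_{j,i}=\frac{\sum_{U\ni i}(X_{j,U})_+^2}{1+\|(X_j)_+\|^2}.$$
Define
$$R_i=\sum_{\text{stages}}\Big[\sum_{j=1}^r\omega^{3j-2}w_{j-1,i}\,\sigma(\langle q_i,z_j\rangle)+\omega^{3r+1}\frac P{m_r}w_{r,i}\,\sigma(s)\Big],\qquad R=\frac1n\sum_iR_i.$$

If numbers $w_i\ge0$ satisfy $\sum_{i\in G}w_i\le m_{j-1}/m_j$ for all $G\in\mathcal G_j$, then (6) gives
$$\frac1n\sum_iw_i|\langle q_i,z_j\rangle|\le\frac{\sqrt2\beta}{\sqrt{m_j}}\sum_G\|z_{j,G}\|\le\sqrt2\beta\|z_j\|.\tag{7}$$
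This applies to $w_i=w_{j-1,i}$ and, for $j\ge2$, to the indicator of any $U\in\mathcal U_{j-1}$.

**The objective.** For a large absolute constant $\Lambda\ge1$, let
$$Q(x)=\max_{u\in\mathcal K}\Big\{\Lambda\langle x,u\rangle-\frac{\Lambda+\beta}2\|u\|^2+g(u)\Big\},\qquad\Psi_i=Q+R_i.\tag{8}$$
The average of the functions $\frac\Lambda2\|x\|^2-\Psi_i(x)$ is
$$h(x)=\min_{u\in\mathcal K}\Big\{\frac\Lambda2\|x-u\|^2+\frac\beta2\|u\|^2-g(u)\Big\}-R(x).$$

### C.2 Properties of the construction

**Lemma 3 (Regularity).** The objective in (8) is strongly concave, and every $\Psi_i$ is $C$-smooth. Moreover,
$$h(0)\le0,\qquad h(x)\ge\frac\beta{16}\|x\|^2-C\beta N,\qquad\|x\|\le D(1+\|\nabla h(x)\|).$$

*Proof.* The map $\Phi_j$ is a coordinate projection of $\bigotimes_G\phi(\sqrt{m_j}Y_G)$, where $\phi(y)=(1,y)/\sqrt{1+\|y\|^2}$. Along a line with direction $v$, the unit vectors $\phi_G$ in this product satisfy
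$$\phi_G'\perp\phi_G,\qquad\|\phi_G'\|\le\sqrt{m_j}\|v_G\|,\qquad\|\phi_G''\|\le Cm_j\|v_G\|^2.$$
The terms in the first derivative of the product are mutually orthogonal. So are the terms of the second derivative indexed by distinct unordered pairs of groups. Bounding the remaining terms by the triangle inequality, we find that the first two derivatives of $\Phi_j$ have norms at most $\sqrt{m_j}$ and $Cm_j$.

Since $\beta^2m_j\le1$ and $\|\nabla H\|\le\beta$, the function $H(X_j+\beta\Phi_j(Y_j))$ is $C$-smooth, and its partial gradient in $Y_j$ has norm at most $\beta$. The function $m_j^{-1}\sum_GH(\sqrt{m_j}(Y_{j,G}+c_{j,G}))$ is also $C$-smooth, and its partial gradient in $z_j$ has norm at most $\beta$. The functions $w_{j,i}$ and $\sigma$ are bounded, with bounded Lipschitz gradients, all with absolute constants.

Each term of $g$ or $R_i$ involves at most two adjacent blocks, and its coefficient is at most the weight of either block. Hence $g$ and $R_i$ are $C$-smooth on $\mathcal H$. Take $\Lambda$ at least twice the smoothness constant of $g$. The objective in (8) is then $\Lambda/2$-strongly concave, its maximizer $u=u(x)$ is $2$-Lipschitz, and $\nabla Q=\Lambda u$.

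Taking $u=0$ gives $h(0)\le0$. The weights sum to at most $2N$, so
$$g(u)\le C\beta(N+\sqrt N\|u\|)\le\tfrac\beta4\|u\|^2+C\beta N.$$
Similarly, (7) and $\sum_iw_{r,i}\le m_r$ give $R(x)\le\frac\beta{16}\|x\|^2+C\beta N$. The lower bound on $h$ follows from $\frac\Lambda2\|x-u\|^2+\frac\beta4\|u\|^2\ge\frac\beta8\|x\|^2$.

Finally, put $F=\nabla g(u)+\nabla R(x)+\nabla h(x)$. Differentiating $h$ and using optimality in (8), we get, for every block $b$ and every generator $a$ of that block,
$$\Lambda(x-u)=\nabla R(x)+\nabla h(x),\qquad\langle\beta u_b-F_b,a\rangle\ge0,\qquad\langle\beta u_b-F_b,u_b\rangle=0.\tag{9}$$
In particular, $\beta\|u_b\|\le\|F_b\|$. Since $\nabla g$ and $\nabla R$ are bounded, the last claim follows. ∎

**Lemma 4 (Small gradients force progress).** Let $\varepsilon_0=\omega^{3r+3}\beta$. If $\|\nabla h(x)\|\le\varepsilon_0$, then the scalar block of $x$ is at least $2$ in every stage.

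*Proof.* Bars denote the blocks of $u=u(x)$. Unbarred blocks and the functions $w_{j,i}$ refer to $x$. Every block of $\nabla h(x)$ has norm at most $\omega\beta$.

*Step 1: the blocks of $F$.* By the partial gradient bounds in the preceding proof,
$$F_{z_j}=\frac1n\sum_iw_{j-1,i}\,\sigma'(\langle q_i,z_j\rangle)\,q_i+\beta e^z,\qquad\|e^z\|\le2\omega,\tag{10}$$
$$F_{Y_j,G}=m_j^{-1/2}\,\Pi\big(\sqrt{m_j}(\bar Y_{j,G}+\bar c_{j,G})\big)+\beta e^Y_G,\qquad\|e^Y\|\le2\omega.\tag{11}$$
By (7) and duality, the first term of (10) has norm at most $\sqrt2\beta$. Then (9) gives $\|\bar z_j\|\le2$ and $\|z_j\|\le4$. So $|\langle q_i,z_j\rangle|<6$, and every derivative $\sigma'$ in (10) equals one.

The part of $R$ depending on $X_j$ has the form
$$\omega^{3j+1}\frac{\sum_Ud_U(X_{j,U})_+^2}{1+\|(X_j)_+\|^2},\qquad|d_U|\le7\beta.$$
For $j<r$ the bound on $d_U$ follows from (7). For $j=r$ it follows from $|U|\le m_r$ and $|\sigma|\le7$. The gradient of the quotient has norm at most $2\max_U|d_U|$. Hence
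$$F_{X_j}=\Pi(\bar X_j+\beta\Phi_j(\bar Y_j))+\beta e^X,\qquad\|e^X\|\le15\omega,\qquad\|X_j-\bar X_j\|\le15\omega.\tag{12}$$

*Step 2: passing through the levels.* Consider a stage with $w_{0,i}=1$. We show by induction on $j$ that
$$\frac1{m_j}\sum_iw_{j,i}\ge\frac{\kappa_j}5.\tag{13}$$
The case $j=0$ is clear. Assume (13) for $j-1$, and write $m=m_j$ and $\kappa=\kappa_{j-1}$.

The numbers $W_G=\frac m{m_{j-1}}\sum_{i\in G}w_{j-1,i}$, for $G\in\mathcal G_j$, lie in $[0,1]$ and have mean at least $\kappa/5$. So at least $\kappa m/10$ groups have $W_G\ge\kappa/10$. The number of groups with $\sqrt m\max\{\|e^z_G\|,\|e^Y_G\|\}>\kappa/100$ is at most
$$8\cdot10^4\,\omega^2m/\kappa^2\le\kappa m/20.$$
After discarding these, at least $\kappa m/20$ groups remain.

Fix a remaining group $G$, and test (9) with any $q_i$, $i\in G$. By (6) and (10),
$$2\sum_{k\in G}\bar c_{j,k}\ge\langle\bar z_j,q_i\rangle\ge\frac{W_G}{\sqrt m}-\sqrt2\|e^z_G\|\ge\frac{2\kappa}{25\sqrt m}.$$
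Since $\beta\sqrt{|G|}\le1$, the vector $\varphi=\sqrt m\,\bar c_{j,G}/\beta$ has norm at least $\kappa/25$. By (9) and (11), we may apply (Amp) with $v=\sqrt m\,\bar Y_{j,G}$ and $e=\sqrt m\,e_G^Y$. It gives $\sqrt m\|\bar Y_{j,G}\|\ge0.99$.

The squared coordinates of $\bigotimes_G\phi(\sqrt m\,\bar Y_{j,G})$ define a random set $U$ that meets each group at most once. It meets each remaining group with probability at least $2/5$. Thus $\mathbb E|U|\ge\kappa m/50=2\kappa_jm$. Since $|U|\le m$,
$$\|\Phi_j(\bar Y_j)\|^2=\mathbb P(|U|\ge\kappa_jm)\ge\kappa_j>(15\omega)^2.$$
Now (9), (12) and (Amp) give $\|\bar X_j\|\ge1-15\omega$, and hence $\|(X_j)_+\|\ge1/2$. Every set in $\mathcal U_j$ has at least $\kappa_jm$ elements, so (13) follows.

*Step 3: finishing the stage.* For the scalar block, (9) gives
$$\beta\bar s\ge\beta\psi'(\bar s)+a_1+a_2-\varepsilon_0,\qquad a_1=\omega^{3r+1}\beta\,\sigma'(s)\,\frac1{m_r}\sum_iw_{r,i}\in[0,\omega\beta].$$
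Here $a_2$ comes from $\chi(s)$ in the next stage, if there is one. It vanishes for $s\le1$, and $|a_2|\le12\omega\beta$ by (7). Also $|s-\bar s|\le14\omega$ by (9).

Suppose $s<2$. Then $\sigma'(s)=1$ and $\psi'(\bar s)=2\bar s$. By (13), $a_1>\varepsilon_0$, so $\beta\bar s+a_2<0$. If $s\le1$, this contradicts $\bar s\ge0$. If $s>1$, it contradicts $\bar s\ge1-14\omega>12\omega$.

Therefore $s\ge2$, and $w_{0,i}=1$ in the next stage. Induction over the stages completes the proof. ∎

We next describe what a sequence of visits can reveal. Keep a number $k$ of completed stages and counters $\nu_i$, all initially zero. A visit to $i$ increases $\nu_i$ by one. If $\nu_i$ reaches $r+1$, increase $k$ by one and reset all counters. For an $r$-fold shuffling method, **$k$ increases at most once per epoch**.

Let $S_j=\{i:\nu_i\ge j\}$. For $k<N$, call the following generators *known*:

- all generators of the first $k$ stages;
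- in stage $k+1$, the generators of $z_j$ and $Y_j$ indexed by $i\in S_j$, and those of $X_j$ indexed by $U\subset S_j$.

Let $V$ be their span, which grows with the visits, and let $P_V$ be the orthogonal projection onto it. Define the open set
$$\mathcal O_V=\{y:\langle y-P_Vy,a\rangle<0\text{ for every unknown generator }a\}.$$

**Lemma 5 (One visit).** Suppose a visit to $i$ changes $V$ to $V'$. Then for all $y\in\mathcal O_V$,
$$\Psi_i(y)=Q(P_Vy)+R_i(P_{V'}y).\tag{14}$$
Let $\mathbf 1$ be the sum of all generators. There is $\eta>0$, depending only on $n,r,N$, such that $t>0$ and $\|y-P_Vy\|\le\eta t$ imply $y-t\mathbf 1\in\mathcal O_V$.

*Proof.* For $y\in\mathcal O_V$, all unknown $X$- and $s$-coordinates are negative. So every $w_{j,i}$ has the same value at $y$ and at $P_{V'}y$, and all of them vanish beyond stage $k+1$. In stage $k+1$, $w_{j,i}\ne0$ requires $\nu_i\ge j$. In that case the generator appearing in the accompanying factor $\sigma$ lies in $V'$. Hence $R_i(y)=R_i(P_{V'}y)$.

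Let $u$ maximize (8) for the argument $y$ over $\mathcal K\cap V$. We claim that it also maximizes over $\mathcal K$. In stages beyond $k+1$, read $S_j$ as the empty set.

The derivative of $g$ at $u$ along any unknown generator is zero, for the following reasons:

- The vector $\Pi(v)$ is a multiple of $v$, and $\psi'(0)=0$.
- The vector $\bar Y_j+\bar c_j$ is supported on $S_j$.
- The vector $\bar X_j+\beta\Phi_j(\bar Y_j)$ is supported on sets $U\subset S_j$.
- For such $U$ and $l\notin S_j$, the derivative of $\Phi_j(Y)_U$ in $Y_l$ vanishes at $Y_l=0$.

Put $\xi=\Lambda P_Vy-(\Lambda+\beta)u\in V$. The derivative of the objective along an unknown generator $a$ is then $\Lambda\langle y-P_Vy,a\rangle+\langle\xi,a\rangle$. The first term is nonpositive. The second is zero unless $a=q_l$.

In that case, let $G$ be the group of $l$ and $S=S_j\cap G$. Write the $G$-part of $\xi$ in this block as $\sum_{l'\in S}\xi_{l'}q_{l'}$, and let $\Sigma=\sum_{l'\in S}\xi_{l'}$. Its inner product with $q_l$ is $\Sigma$, and its inner product with $q_{l'}$ is $\xi_{l'}+\Sigma$ for $l'\in S$. On $\mathcal K$, the function $g$ is nondecreasing in each $c_{j,l'}$. Optimality of $u$ therefore gives $\xi_{l'}+\Sigma\le0$. Summing over $S$ yields $(1+|S|)\Sigma\le0$.

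By concavity, $u$ maximizes over $\mathcal K$. The same argument applies to $P_Vy$, so $Q(y)=Q(P_Vy)$.

For the last claim, an unknown $q_l$ as above has $P_Vq_l=(1+|S|)^{-1}\sum_{l'\in S}q_{l'}$. So $q_l-P_Vq_l$ has positive inner product with every unknown generator of its group, and is orthogonal to all other generators. Unknown coordinate generators are already orthogonal to $V$. Hence $\langle\mathbf 1-P_V\mathbf 1,a\rangle>0$ for every unknown $a$. There are finitely many spaces $V$, so a common $\eta$ exists. ∎

### C.3 Proof of Theorem 3

*Step 1: embedding.* Let $d_0=\dim\mathcal H$, and let $J:\mathcal H\to\mathbb R^d$ be a linear isometry. For $0<\tau\le1$, define
$$\varrho(x)=\sqrt{1+\|x\|^2},\qquad y(x)=J^*x-\tau\varrho(x)\mathbf 1,\qquad f_i^J(x)=\frac\Lambda2\|x\|^2-\Psi_i(y(x)).$$
Let $f^J$ be the average of the $f_i^J$. At $\tau=0$ it would equal $h^J(x)=h(J^*x)+\frac\Lambda2\|x-JJ^*x\|^2$.

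The gradient and Hessian of $\varrho$ have norms at most $1$ and $1/\varrho$, and $\|\nabla\Psi_i(y)\|\le D(1+\|y\|)$. By the chain rule, $f_i^J$ is $(C+D\tau)$-smooth, and
$$|f^J-h^J|\le D\tau\varrho^2,\qquad\|\nabla f^J-\nabla h^J\|\le D\tau\varrho.$$
Lemma 3 also gives $\varrho\le D(1+\|\nabla h^J\|)$. None of these constants depends on $d$, $J$ or $\tau$. We can therefore fix $\tau$ so small that, for every $d$ and $J$:

1. Each $f_i^J$ is $C$-smooth, and $f^J(0)-\inf f^J\le C\beta N$.
2. If $\|\nabla f^J(x)\|\le\varepsilon_0/2$, then $\|\nabla h^J(x)\|\le\varepsilon_0$ and $\tau\varrho(x)\le1$.

In the second case, Lemma 4 shows that the last scalar coordinate of $y(x)$ is positive. Consequently,
$$k<N\ \text{ and }\ y(x)\in\mathcal O_V\quad\Longrightarrow\quad\|\nabla f^J(x)\|>\varepsilon_0/2.\tag{15}$$

*Step 2: random rotation.* Draw $J$ uniformly, and condition on all randomness of the method and its sampler. Run the method for at most $N-1$ epochs against an ideal oracle, in which $\Psi_i$ is replaced by the right-hand side of (14). Throughout this run, $k<N$.

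An ideal answer depends on $J$ only through its restriction to $V'$, and $V'$ is determined before the answer is given. By induction, given the restrictions revealed so far, $J|_{V^\perp}$ is a uniform isometry into $(JV)^\perp$. Each point $x$ of the next visit is determined by these restrictions, and so is the output if the method stops. Conditionally on them,
$$\mathbb E\|(I-P_V)J^*x\|^2\le\frac{d_0}{d-d_0}\|x\|^2.$$
By Markov's inequality and Lemma 5,
$$\mathbb P\big(y(x)\notin\mathcal O_V\big)\le\frac{d_0}{(d-d_0)\eta^2\tau^2}.$$

There are at most $BrnN+1$ such points. For large $d$, with probability at least $3/4$, all of them satisfy $y(x)\in\mathcal O_V$ for the space $V$ current at that time. Since $\mathcal O_V$ is open, the real and ideal values and gradients then agree throughout the run. By (15), with probability at least $3/4$ the real method either starts epoch $N$ or outputs a point with $\|\nabla f^J\|>\varepsilon_0/2$.

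*Step 3: scaling.* For general $n$, apply the construction with the largest power of four $n'\le n$, and set the other components to zero. This multiplies the average by $n'/n\in(1/4,1]$, and $\beta\ge n^{\alpha_r-1}/2$. With $C$ as in item 1 of Step 1, put
$$f_i(x)=\frac{L\lambda^2}Cf_i^J(x/\lambda),\qquad\lambda=\frac{16C\varepsilon}{L\varepsilon_0}.$$
These functions are $L$-smooth, and the conclusion of (15) becomes $\|\nabla f\|>2\varepsilon$. Moreover,
$$f(0)-f^*\le L\lambda^2\beta N=\frac{256C^2\varepsilon^2N}{L\,\omega^{6r+6}\beta}.$$
Since $\omega^{6r+6}=10^{-24r(r+1)}$, this is at most $\Delta$ for
$$N=\big\lfloor e^{-C_0r^2}n^{\alpha_r-1}L\Delta/\varepsilon^2\big\rfloor$$
and a suitable absolute constant $C_0$. If $N=0$, there is nothing to prove.

Otherwise, the guarantee of the method and Markov's inequality give $\mathbb P(\|\nabla f(\hat x)\|>2\varepsilon)\le1/4$. By Step 2, the method starts epoch $N$ with probability at least $1/2$. For some $J$, its expected number of epochs is therefore at least $N/2$. ∎
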